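\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\states}{\mathcal S}
\newcommand{\qN}{q_{\cN}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{\Large\bfseries A short proof of the exponential strong converse for private\\
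communication over finite-dimensional degradable channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Wilde's exponential strong converse for unassisted private communication over finite-dimensional degradable quantum channels (arXiv:2609.32515). The figure of merit is the fidelity to a uniform shared key that is independent of the environment. We project a vector describing an ideal key onto the range of the channel's Stinespring isometry. Hadamard's three-lines theorem, applied to one explicit scalar function, shows that the projected vector keeps almost all of the private information per channel use unless the fidelity is exponentially small. The entropy inequality behind the weak converse then finishes the proof. The argument needs no polynomial approximation, smooth entropies, R\'enyi capacities, continuity bounds, or one-shot coding theorems. It gives an explicit, though not optimal, exponent that is valid at every blocklength. With the regularized private information as the threshold, it also recovers the known exponential strong converse for every finite-dimensional channel whose eavesdropper holds the environment.
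\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Background and motivation}
A private code for a quantum channel must deliver a classical message to the receiver while hiding it from the channel's environment. The highest rate at which both goals can be met with vanishing error is the private capacity. Devetak~\cite{Dev05} and Cai, Winter, and Yeung~\cite{CWY04} expressed it as a regularized difference of mutual informations. For a degradable channel, whose receiver can simulate the environment, results of Devetak and Shor~\cite{DS05} and Smith~\cite{Smi08} reduce this expression to the maximum coherent information of one channel use.

An \emph{exponential strong converse} says that the fidelity of every code decays exponentially in the blocklength at any fixed rate above capacity. Morgan and Winter~\cite{MW14} obtained a weaker, ``pretty strong'' converse for degradable channels. Ref.~\cite{WTB17} derived strong-converse rates from privacy tests, but these rates can exceed the capacity. Kondra \emph{et al.}~\cite{KBK26} settled the corresponding problem for the quantum capacity of degradable channels. Three proofs for private communication followed.

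Wilde~\cite{Wil26} proved the theorem that we consider here. His proof passes to a symmetric dilation and compresses one receiver system with a Gaussian filter, whose size is controlled by postselection and smooth-entropy estimates. It then combines an overlap bound for privacy tests with the signed averaging of Ref.~\cite{KBK26}, which rests on a low-degree approximation of the NOR function.

Beigi and Tomamichel~\cite{BT26} treated all finite-dimensional channels. They use the NOR polynomial to approximate the projection onto the range of the Stinespring isometry, and they expand the approximation in receiver--environment product operators. This yields smooth-entropy bounds. A one-shot achievability theorem converts those bounds into a good code, to which the weak converse applies.

Cheng, Hirche, and Tomamichel~\cite{CHT26}, building on Ref.~\cite{CT26}, treated general finite-dimensional wiretap channels and also found the exact exponent. They define a R\'enyi private information through four nested optimizations, represent it as an integral along tilted states, and prove that its regularization is continuous at order one.

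\subsection{Summary of results}
We prove the main theorem of Ref.~\cite{Wil26} for all three of its error criteria, with an explicit exponent and no lower bound on the blocklength (Theorem~\ref{thm:main}). Apart from linear algebra and Jensen's inequality, the converse uses only Uhlmann's theorem, strong subadditivity, and the scalar three-lines theorem.

Let $\Pi$ project onto the range of the Stinespring isometry of one channel use. Uhlmann's theorem turns a code of fidelity $f$ into a vector $\ket\xi$ that describes an ideal key and satisfies $\norm{\Pi^{\otimes n}\ket\xi}^2\ge f$. After normalization, $\Pi^{\otimes n}\ket\xi$ is a possible channel output, so its private information is at most $n$ times the capacity. To bound the same quantity from below, we place $\Pi$ in the analytic family
\begin{equation}\label{eq:T-intro}
 T(z)=\Pi+\frac{z-\theta}{z+\theta}\,(I-\Pi),\qquad 0\le\re z\le1,
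\end{equation}
where $\theta>0$ is small. This operator is unitary when $\re z=0$, equals $\Pi$ at $z=\theta$, and is within $O(\theta)$ of the identity when $\re z=1$. The tensor power thus costs a factor $2^{O(n\theta)}$ on the right-hand line, and the three-lines theorem raises this factor to the power $\theta$. A rate gap $\Delta$ contributes a gain of order $n\theta\Delta$ in the exponent. For small $\theta$, the gain exceeds the cost $O(n\theta^2)$.

The closest earlier argument is that of Ref.~\cite{BT26}. There one already finds the projection $\Pi^{\otimes n}$ used as a route to the weak converse, the expansion in product operators, and the use of that expansion to propagate an operator bound on a marginal. Moving an auxiliary state into the range of the isometry is also central to Refs.~\cite{CT26,CHT26}, and it resembles the classical change-of-measure method~\cite{TW20}. Complex interpolation is an established tool for quantum entropy inequalities~\cite{Bei13,Dup15,Wil15}, and holomorphic families built from commuting projections appear in Pisier's work on Banach spaces~\cite{Pis82}.

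To our knowledge, the new step is the use of~\eqref{eq:T-intro} to bound the von Neumann conditional entropy of the exactly projected vector (Lemma~\ref{lem:projection}). This lemma takes the place of the approximating polynomial, the smoothing, and the code conversion in Ref.~\cite{BT26}. We do not recover the exact exponent of Ref.~\cite{CHT26}.

\subsection{Paper organization}
Section~\ref{sec:setup} fixes notation, recalls the standard inputs, and states the theorem. Section~\ref{sec:ideal} constructs the ideal vector, and Section~\ref{sec:projection} proves the entropy bound. Section~\ref{sec:converse} combines the two and records what they give for other channels. Section~\ref{sec:conclusion} closes with two questions.

\section{Preliminaries and the main theorem}\label{sec:setup}
All systems are finite dimensional, $|X|$ is the dimension of $X$, and $\states(X)$ is its set of density operators. Logarithms are binary unless written as $\ln$. For a vector $\ket\xi$, normalized or not, $\xi_X$ denotes the marginal of $\proj\xi$ on $X$. Identity factors are often suppressed. A \emph{contraction} is an operator of operator norm at most one. Complex powers of a positive semidefinite operator are taken on its support and are zero on its kernel. We write $F(\rho,\sigma)\coloneqq\norm{\sqrt\rho\sqrt\sigma}_1^2$ for the fidelity of positive semidefinite operators, $H$ for the von Neumann entropy, and $H(X|Y)\coloneqq H(XY)-H(Y)$.

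We rely on three textbook results.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Uhlmann's theorem}~\cite{Uhl76}. Let $|X|\ge|Y|$. For every vector $\ket a_{XY}$ and every $\sigma\in\states(Y)$, some purification $\ket b_{XY}$ of $\sigma$ satisfies $\langle b|a\rangle=\sqrt{F(a_Y,\sigma)}$.
\item \emph{Strong subadditivity}~\cite{LR73}, through two of its standard consequences: $H(X|Y)$ is concave in the state, and $H(X_1\cdots X_n|Y_1\cdots Y_n)\le\sum_jH(X_j|Y_j)$.
\item \emph{The three-lines theorem}~\cite[Theorem~12.8]{Rud87}. Let $g$ be a complex function that is bounded and continuous on the strip $0\le\re z\le1$ and holomorphic in its interior. If $|g|\le1$ on $\re z=0$ and $|g|\le b$ on $\re z=1$, then $|g(\theta)|\le b^\theta$ for $0<\theta\le1$.
\end{enumerate}

Fix a channel $\cN\colon A\to B$ and a Stinespring isometry $U\colon A\to BE$. Thus $\cN(\rho)=\Tr_E[U\rho U^\dagger]$, and the eavesdropper receives $\cN^c(\rho)\coloneqq\Tr_B[U\rho U^\dagger]$. Set
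\begin{equation}\label{eq:channel-data}
 \Pi\coloneqq UU^\dagger,\qquad
 d\coloneqq\min\{|B|,|E|\},\qquad
 \qN\coloneqq\max_{\rho\in\states(A)}\bigl\{H(\cN(\rho))-H(\cN^c(\rho))\bigr\}.
\end{equation}
We call $\cN$ \emph{degradable} when $\cN^c=\cD\circ\cN$ for some channel $\cD$. It is \emph{antidegradable} when the same holds with $\cN$ and $\cN^c$ exchanged.

\subsection{The joint error criteria}
The coding task and the criteria are those of Ref.~\cite{Wil26}. An unassisted $(n,M)$ private code is specified by arbitrary states $\rho^1,\dots,\rho^M\in\states(A^n)$ and an arbitrary positive operator-valued measure $(\Lambda^j)_{j=1}^M$ on $B^n$. With a uniform message $K$ and the receiver's estimate $\widehat K$, the final state is
\begin{equation}\label{eq:code-state}
 \omega_{K\widehat KE^n}\coloneqq\frac1M\sum_{m,j=1}^M\proj{mj}_{K\widehat K}\otimes\tau^{mj}_{E^n},
 \qquad
 \tau^{mj}\coloneqq\Tr_{B^n}\!\left[\Lambda^jU^{\otimes n}\rho^m(U^\dagger)^{\otimes n}\right].
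\end{equation}
Let $\overline\Phi\coloneqq\frac1M\sum_m\proj{mm}_{K\widehat K}$. The joint fidelity of the code is
\begin{equation}\label{eq:f}
 f\coloneqq\max_{\sigma\in\states(E^n)}F(\omega,\overline\Phi\otimes\sigma)
 =\max_{\sigma\in\states(E^n)}\left(\frac1M\sum_{m=1}^M\sqrt{F(\tau^{mm},\sigma)}\right)^2.
\end{equation}
The equality holds because both states are block diagonal in $K\widehat K$. The uniform, actual-marginal, and maximal errors are
\begin{equation}\label{eq:errors}
 \begin{gathered}
 \varepsilon\coloneqq1-f,\qquad
 \varepsilon_{\mathrm{marg}}\coloneqq1-F(\omega,\overline\Phi\otimes\omega_{E^n}),\\
 \varepsilon_{\max}\coloneqq\min_{\sigma\in\states(E^n)}\max_m\bigl\{1-F(\tau^{mm},\sigma)\bigr\}.
 \end{gathered}
\end{equation}
Here $F(\tau^{mm},\sigma)$ equals the fidelity between the $\widehat KE^n$ output for message $m$ and $\proj m\otimes\sigma$. The choice $\sigma=\omega_{E^n}$ is allowed in~\eqref{eq:f}, and an average is at least its smallest term. Hence
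\begin{equation}\label{eq:error-order}
 \varepsilon_{\mathrm{marg}}\ge\varepsilon,\qquad\varepsilon_{\max}\ge\varepsilon.
\end{equation}

\subsection{The entropy bound that sets the threshold}\label{subsec:weak}
Degradability enters our proof through one known inequality, which we now recall. A finite ensemble $(r_m,\nu^m)_m$ of states on $A^n$ produces the output
\begin{equation}\label{eq:ensemble}
 \sum_mr_m\proj m_K\otimes U^{\otimes n}\nu^m(U^\dagger)^{\otimes n}.
\end{equation}
Define the private information of $n$ uses as the following supremum over such outputs:
\begin{equation}\label{eq:Pn}
 P_n(\cN)\coloneqq\sup\bigl\{H(K|E^n)-H(K|B^n)\bigr\}.
\end{equation}
Refs.~\cite{DS05,Smi08} show that
\begin{equation}\label{eq:weak}
 P_n(\cN)\le n\qN\qquad\text{if $\cN$ is degradable.}
\end{equation}

To see this, let $W\colon B\to GE'$ dilate $\cD$, with $E'\cong E$. For $\nu\in\states(A^n)$,
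\[
 I_{\mathrm c}(\nu)\coloneqq H(\cN^{\otimes n}(\nu))-H((\cN^c)^{\otimes n}(\nu))=H(G^n|E'^n),
\]
where the conditional entropy is evaluated on $W^{\otimes n}\cN^{\otimes n}(\nu)(W^\dagger)^{\otimes n}$. By strong subadditivity, $I_{\mathrm c}$ is concave and $I_{\mathrm c}(\nu)\le\sum_jH(G_j|E'_j)\le n\qN$. Since $I_{\mathrm c}$ vanishes on pure states, concavity makes it nonnegative. On the state~\eqref{eq:ensemble}, the difference in~\eqref{eq:Pn} equals $I_{\mathrm c}(\sum_mr_m\nu^m)-\sum_mr_mI_{\mathrm c}(\nu^m)$, and~\eqref{eq:weak} follows.

The private coding theorem~\cite{Dev05,CWY04} gives the capacity $P(\cN)=\sup_nP_n(\cN)/n$, under either $\varepsilon$ or $\varepsilon_{\max}$. For degradable channels this equals $\qN$~\cite{Smi08}. The capacity under $\varepsilon_{\mathrm{marg}}$ is the same. Indeed, if $\varepsilon\to0$, then $\norm{\omega-\overline\Phi\otimes\sigma}_1\to0$ for the optimal $\sigma$. This implies $\norm{\omega_{E^n}-\sigma}_1\to0$ and hence $\varepsilon_{\mathrm{marg}}\to0$. We use the coding theorem only to identify our threshold with the capacity.

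\subsection{Main result}
The following is the main theorem of Ref.~\cite{Wil26}, with its exponent made explicit and its blocklength threshold equal to one.

\begin{theorem}[Exponential strong converse]\label{thm:main}
Suppose that $\cN$ is finite dimensional and degradable, with $d$ and $\qN$ as in~\eqref{eq:channel-data}. Given $\Delta>0$, put
\begin{equation}\label{eq:gamma}
 \gamma\coloneqq\min\left\{\frac\Delta4,\ \frac{\Delta^2\ln2}{32\,d^2}\right\}.
\end{equation}
Then, for all $n\ge1$, each unassisted $(n,M)$ private code with $\log M\ge n(\qN+\Delta)$ obeys
\begin{equation}\label{eq:main}
 f\le2^{-\gamma n},\qquad
 \min\{\varepsilon,\varepsilon_{\max},\varepsilon_{\mathrm{marg}}\}\ge1-2^{-\gamma n}.
\end{equation}
An exponential strong converse therefore holds at $P(\cN)=\qN$ under each of the three criteria.
\end{theorem}

\section{From a private code to an ideal vector}\label{sec:ideal}
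We first express the fidelity as an overlap with a vector that satisfies two operator inequalities, one for secrecy and one for reliability. The construction is the usual purification of an ideal key~\cite{HHHO09,WTB17,Wil26}, pulled back through the decoder. It applies to any channel.

\begin{lemma}[Ideal vector]\label{lem:ideal}
For every $(n,M)$ private code with joint fidelity $f$, there are a system $S$ and a vector
\begin{equation}\label{eq:xi-form}
 \ket\xi=\sum_{m=1}^M\ket{mm}_{KK'}\ket{\xi^m}_{SB^nE^n}
\end{equation}
such that $\norm{\ket\xi}\le1$, $\norm{\Pi^{\otimes n}\ket\xi}^2\ge f$, and
\begin{equation}\label{eq:dominations}
 \xi_{KE^n}\le\frac1M\,I_K\otimes\sigma_{E^n},\qquad
 \xi_{KK'SE^n}\le I_K\otimes\sigma'_{K'SE^n}
\end{equation}
for some density operators $\sigma$ and $\sigma'$.
\end{lemma}

\begin{proof}
Let $\sigma$ attain the maximum in~\eqref{eq:f}. Take $|S|\ge\max\{|A|^n,|E|^n\}$, and let $\ket{\phi^m}_{SA^n}$ purify $\rho^m$. The vector $\sqrt{\Lambda^m}\,U^{\otimes n}\ket{\phi^m}$ has marginal $\tau^{mm}$ on $E^n$. Uhlmann's theorem gives purifications $\ket{\chi^m}_{SB^nE^n}$ of $\sigma$ with
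\begin{equation}\label{eq:uhlmann}
 \bra{\chi^m}\sqrt{\Lambda^m}\,U^{\otimes n}\ket{\phi^m}=\sqrt{F(\tau^{mm},\sigma)}.
\end{equation}
Define $\ket\xi$ by~\eqref{eq:xi-form} with $\ket{\xi^m}\coloneqq M^{-1/2}\sqrt{\Lambda^m}\ket{\chi^m}$. By~\eqref{eq:f} and~\eqref{eq:uhlmann}, it has overlap $\sqrt f$ with the unit vector $M^{-1/2}\sum_m\ket{mm}\otimes U^{\otimes n}\ket{\phi^m}$. This unit vector lies in the range of $\Pi^{\otimes n}$, so $\norm{\Pi^{\otimes n}\ket\xi}^2\ge f$.

For the remaining claims, write $\ket\xi=V^\dagger\ket\eta$, where
\[
 V\coloneqq\sum_j\ket j_{\widehat K}\otimes\sqrt{\Lambda^j},\qquad
 \ket\eta\coloneqq\frac1{\sqrt M}\sum_m\ket{mmm}_{KK'\widehat K}\ket{\chi^m}.
\]
The map $V\colon B^n\to\widehat KB^n$ is an isometry. Every $Q\ge0$ on $KK'SE^n$ therefore satisfies $\bra\xi Q\ket\xi=\bra\eta Q\otimes VV^\dagger\ket\eta\le\bra\eta Q\ket\eta$. In other words,
\begin{equation}\label{eq:master}
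 \xi_{KK'SE^n}\le\eta_{KK'SE^n}
 =\frac1M\sum_m\proj m_K\otimes\proj m_{K'}\otimes\chi^m_{SE^n}.
\end{equation}
Taking the trace gives $\norm{\ket\xi}\le1$. Tracing out $K'S$ gives the first inequality in~\eqref{eq:dominations}. Using $\proj m_K\le I_K$ gives the second, with $\sigma'\coloneqq\frac1M\sum_m\proj m_{K'}\otimes\chi^m_{SE^n}$.
\end{proof}

\section{Conditional entropy after a product projection}\label{sec:projection}
This section contains the main step. For a normalized state, an inequality $\xi_{XY}\le\lambda I_X\otimes\sigma_Y$ implies $H(X|Y)_\xi\ge\log(1/\lambda)$. The next lemma bounds how much of this guarantee is lost when $\Pi^{\otimes n}$ is applied.

\begin{lemma}[Entropy of a projected vector]\label{lem:projection}
Let $\Pi$ be an orthogonal projection on $BE$, and let $d=\min\{|B|,|E|\}$. Let $X,Y,Z$ be systems such that $E^n$ is a tensor factor of $Y$ and $B^n$ is a tensor factor of $Z$. Suppose that a vector $\ket\xi_{XYZ}$ of norm at most one satisfies
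\begin{equation}\label{eq:hypotheses}
 \xi_{XY}\le\lambda\,I_X\otimes\sigma_Y,\qquad
 \Pi^{\otimes n}\ket\xi=\sqrt p\,\ket\psi,
\end{equation}
where $\lambda,p>0$, $\sigma\in\states(Y)$, and $\ket\psi$ is a unit vector. Then, for every $0<\theta\le1$,
\begin{equation}\label{eq:projection}
 H(X|Y)_\psi\ge\log\frac1\lambda-\frac1\theta\log\frac1p-2n\log(1+d^2\theta).
\end{equation}
\end{lemma}

\begin{proof}
With the unitary $R\coloneqq2\Pi-I$, define
\begin{equation}\label{eq:T}
 T(z)\coloneqq\Pi+\frac{z-\theta}{z+\theta}\,(I-\Pi)
 =\frac z{z+\theta}\,I+\frac\theta{z+\theta}\,R
\end{equation}
and
\begin{equation}\label{eq:g}
 g(z)\coloneqq\bra\psi\,\psi_{XY}^{z/2}\,\psi_Y^{-z/2}\,T(z)^{\otimes n}\ket\xi.
\end{equation}
The matrix powers are entire in $z$ and bounded on the strip $0\le\re z\le1$. The operator $T(z)$ is holomorphic for $z\ne-\theta$ and is a contraction for $\re z\ge0$. Thus $g$ is bounded on the strip and holomorphic in a neighborhood of it. We estimate $g$ on the two boundary lines and at $z=\theta$.

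\smallskip
\emph{Step 1: the line $\re z=0$.}
Here $|z-\theta|=|z+\theta|$, so $T(z)$ is unitary. Imaginary powers of positive semidefinite operators are contractions. Hence $|g(z)|\le1$.

\smallskip
\emph{Step 2: the line $\re z=1$.}
Expand $R$ in the matrix units $\ket i\!\bra j$ of the smaller of $B$ and $E$. Each block of a unitary is a contraction, so $R$ is a sum of $d^2$ tensor products of contractions. The coefficients of $I$ and $R$ in~\eqref{eq:T} have moduli at most $1$ and $\theta$, respectively. Multiplying out the tensor power, for fixed $z$, gives
\begin{equation}\label{eq:expansion}
 T(z)^{\otimes n}=\sum_kc_k\,C_k\otimes D_k,\qquad
 \sum_k|c_k|\le(1+d^2\theta)^n,
\end{equation}
with contractions $C_k$ on $Y$ and $D_k$ on $Z$.

Fix $k$ and set $L\coloneqq\psi_Y^{-z/2}C_k$, an operator on $Y$. Since $\re z=1$, we have $(\psi_{XY}^{z/2})^\dagger\psi_{XY}^{z/2}=\psi_{XY}$ and $L^\dagger\psi_YL\le C_k^\dagger C_k\le I_Y$. The contraction $D_k$ commutes with all operators on $XY$, so omitting it cannot decrease the norm below. Using the first hypothesis in~\eqref{eq:hypotheses}, we obtain
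\begin{equation}\label{eq:one-term}
 \begin{aligned}
 \norm{\psi_{XY}^{z/2}\,(L\otimes D_k)\ket\xi}^2
 &\le\Tr\!\left[L^\dagger\psi_{XY}L\,\xi_{XY}\right]\\
 &\le\lambda\Tr\!\left[L^\dagger\psi_{XY}L\,(I_X\otimes\sigma_Y)\right]
 =\lambda\Tr\!\left[L^\dagger\psi_YL\,\sigma_Y\right]\le\lambda.
 \end{aligned}
\end{equation}
Insert~\eqref{eq:expansion} into~\eqref{eq:g} and apply Cauchy--Schwarz to each term. This gives $|g(z)|\le\sqrt\lambda\,(1+d^2\theta)^n$.

\smallskip
\emph{Step 3: the point $z=\theta$.}
Because $T(\theta)=\Pi$, the second hypothesis in~\eqref{eq:hypotheses} gives
\[
 g(\theta)=\sqrt p\,\Tr\!\left[\psi_{XY}^{1+\theta/2}\,\bigl(I_X\otimes\psi_Y^{-\theta/2}\bigr)\right].
\]
We bound this trace by the standard reduction to classical distributions~\cite{NS09}. Choose orthonormal eigenbases of $XY$ with $\psi_{XY}=\sum_ia_i\proj{u_i}$ and $I_X\otimes\psi_Y=\sum_jb_j\proj{v_j}$. The numbers $w_{ij}\coloneqq a_i|\langle u_i|v_j\rangle|^2$ form a probability distribution. If $w_{ij}>0$, then $a_i>0$ and $b_j>0$, because $\supp\psi_{XY}\subseteq X\otimes\supp\psi_Y$. Summing over these pairs, we have $\sum w_{ij}\log(a_i/b_j)=-H(X|Y)_\psi$. Jensen's inequality now yields
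\begin{equation}\label{eq:jensen}
 g(\theta)=\sqrt p\,\sum w_{ij}\left(\frac{a_i}{b_j}\right)^{\theta/2}
 \ge\sqrt p\;2^{-\theta H(X|Y)_\psi/2}.
\end{equation}

\smallskip
The three-lines theorem combines the three steps into
\[
 \sqrt p\;2^{-\theta H(X|Y)_\psi/2}\le g(\theta)\le\lambda^{\theta/2}(1+d^2\theta)^{n\theta}.
\]
Taking logarithms and multiplying by $2/\theta$ proves~\eqref{eq:projection}.
\end{proof}

\section{The finite-block bound and exponential decay}\label{sec:converse}
We now apply Lemma~\ref{lem:projection} to each inequality in~\eqref{eq:dominations} and add the results.

\begin{theorem}[Finite-block bound]\label{thm:finite}
Let $\cN$ be any finite-dimensional channel. For every unassisted $(n,M)$ private code with joint fidelity $f>0$, and every $0<\theta\le1$,
\begin{equation}\label{eq:finite}
 \log M\le P_n(\cN)+\frac2\theta\log\frac1f+4n\log(1+d^2\theta).
\end{equation}
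\end{theorem}

\begin{proof}
Take $\ket\xi$ from Lemma~\ref{lem:ideal}, and write $\Pi^{\otimes n}\ket\xi=\sqrt p\,\ket\psi$ with $\ket\psi$ a unit vector and $p\ge f$. By~\eqref{eq:xi-form} and $\Pi=UU^\dagger$,
\[
 \ket\psi=\sum_m\ket{mm}_{KK'}\otimes U^{\otimes n}\ket{\zeta^m},\qquad
 \ket{\zeta^m}_{SA^n}\coloneqq p^{-1/2}(U^\dagger)^{\otimes n}\ket{\xi^m}.
\]
Tracing out $K'S$ leaves a state of the form~\eqref{eq:ensemble}, with $r_m\nu^m=\zeta^m_{A^n}$. This ensemble may differ from that of the code, but~\eqref{eq:Pn} covers every ensemble. Therefore
\begin{equation}\label{eq:upper}
 H(K|E^n)_\psi-H(K|B^n)_\psi\le P_n(\cN).
\end{equation}

Put $\ell\coloneqq\theta^{-1}\log(1/f)+2n\log(1+d^2\theta)$, and recall that $p\ge f$. Lemma~\ref{lem:projection} with $(X,Y,Z)=(K,\,E^n,\,K'SB^n)$ and $\lambda=1/M$ gives
\begin{equation}\label{eq:secrecy}
 H(K|E^n)_\psi\ge\log M-\ell.
\end{equation}
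The same lemma with $(X,Y,Z)=(K,\,K'SE^n,\,B^n)$ and $\lambda=1$ gives
\begin{equation}\label{eq:reliability}
 -H(K|B^n)_\psi=H(K|K'SE^n)_\psi\ge-\ell.
\end{equation}
The equality holds because complementary marginals of the pure state $\psi$ have equal entropy. Adding~\eqref{eq:secrecy} and~\eqref{eq:reliability} and comparing with~\eqref{eq:upper} proves~\eqref{eq:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $f>0$. Choose $\theta\coloneqq\min\{1,\Delta\ln2/(8d^2)\}$, so that
\[
 4\log(1+d^2\theta)\le\frac{4d^2\theta}{\ln2}\le\frac\Delta2.
\]
The rate assumption, Theorem~\ref{thm:finite}, and~\eqref{eq:weak} give
\[
 n(\qN+\Delta)\le\log M\le n\qN+\frac2\theta\log\frac1f+\frac{n\Delta}2.
\]
Thus $\log(1/f)\ge n\theta\Delta/4=\gamma n$. The bounds on the three errors follow from~\eqref{eq:error-order}.
\end{proof}

\subsection{Antidegradable, erasure, and general channels}
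Theorem~\ref{thm:finite} does not assume degradability. It therefore also yields the following result, which is known, with other constants, from Refs.~\cite[Theorem~3]{BT26} and~\cite[Corollary~5.3]{CHT26}.

\begin{corollary}[Arbitrary finite-dimensional channels]\label{cor:general}
Let $\cN$ be a finite-dimensional channel whose eavesdropper receives the complementary output. Let $\Delta>0$, and define $\gamma$ by~\eqref{eq:gamma}. For all $n\ge1$, each unassisted $(n,M)$ private code with $\log M\ge n(P(\cN)+\Delta)$ satisfies~\eqref{eq:main}.
\end{corollary}

\begin{proof}
Repeat the preceding proof, using $P_n(\cN)\le nP(\cN)$ in place of~\eqref{eq:weak}.
\end{proof}

For an antidegradable channel, data processing gives $H(K|E^n)\le H(K|B^n)$ on every state~\eqref{eq:ensemble}, so the threshold is zero. An erasure channel with erasure probability $t$ is antidegradable for $t\ge1/2$. For $t\le1/2$ it is degradable, with $\qN=(1-2t)\log|A|$. The antidegradable and erasure corollaries of Ref.~\cite{Wil26} are thus special cases.

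\section{Conclusion}\label{sec:conclusion}

\subsection{Summary}
For a finite-dimensional degradable channel, the exponential strong converse for unassisted private communication follows from the entropy inequality~\eqref{eq:weak} that underlies the weak converse. One applies that inequality to the projection of an ideal key vector onto the space of channel outputs. The three-lines theorem bounds the entropy lost in the projection, with a cost that depends only on the fidelity, the blocklength, and the single-use dimension $d$.

\subsection{Future directions}
The argument suggests two questions.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Second-order terms.} For a degradable channel, taking $\theta=n^{-1/2}$ in~\eqref{eq:finite} gives $\log M\le n\qN+O(\sqrt n)$ at any fixed positive fidelity. Can a different analytic family give the optimal coefficient of $\sqrt n$?
\item \emph{Infinite dimensions.} The constant $d^2$ comes only from expanding the reflection $2\Pi-I$ in product operators. It would be interesting to find a substitute for this expansion for bosonic channels, which our proof does not cover.
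\end{enumerate}

\section*{Statement on AI-assisted preparation}
\addcontentsline{toc}{section}{Statement on AI-assisted preparation}
The argument and the text were produced by an AI system, Claude (Anthropic). They have not been independently refereed or formally verified.

\end{document}
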